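# A short convergence proof for the exact multidimensional penalty DCA in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Dolgopolik's convergence theorem for the exact multidimensional penalty DCA, a local search method for constrained nonsmooth DC (Difference-of-Convex functions) problems in Banach spaces. The hypotheses are the original ones: the constraint violations stay bounded along the iterates, one of the generated penalty functions is bounded below, and the subproblem tolerances tend to zero. Subtracting a constant from each constraint violation turns an increase of the penalty parameters into a descent step, so that the analysis reduces to one telescoping sum and one passage to the limit. The proof also removes the separability and Hilbert space assumptions from the theorem.

2020 *Mathematics Subject Classification.* 65K05, 90C48, 90C26.

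*Key words and phrases.* DC optimization, DCA, exact penalty function, merit function, Banach space.

## 1. Introduction

The DCA, which goes back to Pham Dinh and Souad [9], minimizes a difference of convex functions by repeatedly linearizing its concave part; see the survey [7]. Penalty versions for problems with DC constraints were developed, among others, in [2, 3, 8, 12], and an inexact DCA in Hilbert spaces was recently studied in [6].

In [4], Dolgopolik proposed a penalty DCA in Banach spaces that assigns a separate parameter to every constraint and updates it by a rule of Burachik, Kaya, and Price [1]. These parameters may change infinitely often, whereas the parameter in [2], for instance, is eventually constant. Each change can raise the value of the penalty function, and this is the main obstacle in the convergence theorem [4, Thm. 4.5]. The proof in [4], the only one known to us, overcomes it by contradiction. It selects a subsequence, controls the iterations between its consecutive members by induction, and applies a Cauchy estimate to the parameters. A second contradiction argument, which repeats the first, is then used for limit points.

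Our goal is to replace this reasoning by one monotonicity observation. Let $f_0$ be the objective function, $\psi$ the vector of constraint violations, and $c$ an upper bound for $\psi$ along the iterates. For a fixed parameter vector $\tau$, the function

$$f_0(x)+\langle \tau,\psi(x)-c\rangle$$

differs from the penalty function by a constant, so the DCA step does not increase it. Since $\psi-c\le 0$ at the iterates, raising $\tau$ does not increase it either. Thus the method is eventually a descent method for a single function of $(x,\tau)$. Under the hypotheses of [4] this gives all five assertions of the theorem directly, in an arbitrary Banach space. Only textbook convex analysis and the Banach–Alaoglu theorem are used.

The algorithm, the notions of criticality, and the convex majorant come from [4]. Passing to the limit in the inequality that defines the next iterate is the usual argument for majorization methods; see [10, Thm. 1] and, for the DCA, [6, Thm. 3.5]. Treating increases of a merit function as summable errors is also standard (cf. [11] and, for penalty updates, [12]). The shift by $c$ builds these errors into the merit function.

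Sections 2 and 3 describe the problem and the method. Section 4 contains the proof, followed by a complement on the boundedness assumption, and Section 5 gives an example concerning that assumption.

## 2. The problem and criticality

Let $A$ be a closed convex subset of a real Banach space $X$. We study the problem

$$\min_{x\in A} f_0(x)\quad\text{subject to}\quad f_i(x)\le 0,\ i\in\mathcal I,\qquad f_j(x)=0,\ j\in\mathcal E, \tag{$\mathcal P$}$$

where $\mathcal I=\{1,\dots,\ell\}$, $\mathcal E=\{\ell+1,\dots,m\}$, and $f_k=g_k-h_k$ with lower semicontinuous convex functions $g_k,h_k\colon X\to\mathbb R$, $0\le k\le m$. We write $\langle\cdot,\cdot\rangle$ both for the pairing of $X^*$ with $X$ and for the inner product in $\mathbb R^m$. Inequalities between vectors are coordinatewise, $\mathbf 1=(1,\dots,1)$, and $N_A(x)$ is the normal cone to $A$ at $x$. Limit points in $X$ are taken in the norm topology.

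For $y\in X$, let $\mathcal V(y)$ be the set of all collections $V=(v_0,\dots,v_m,w_{\ell+1},\dots,w_m)$ with $v_k\in\partial h_k(y)$ and $w_j\in\partial g_j(y)$.

**Definition 2.1.** A feasible point $x_*$ is *critical* for $(\mathcal P)$ if there are $V\in\mathcal V(x_*)$ and multipliers $\lambda_i,\underline\mu_j,\overline\mu_j\ge0$ such that $\lambda_if_i(x_*)=0$ for $i\in\mathcal I$ and

$$\begin{aligned}0\in{}&\partial g_0(x_*)-v_0+\sum_{i\in\mathcal I}\lambda_i\big(\partial g_i(x_*)-v_i\big)+\sum_{j\in\mathcal E}\underline\mu_j\big(\partial g_j(x_*)-v_j\big)\\&+\sum_{j\in\mathcal E}\overline\mu_j\big(\partial h_j(x_*)-w_j\big)+N_A(x_*).\end{aligned}\tag{2.1}$$

We need three standard facts about lower semicontinuous convex functions $g,h\colon X\to\mathbb R$.

**(F1)** The function $h$ is continuous [5, Crlr. I.2.5]. Consequently $\partial h$ is locally bounded: if $|h|\le K$ on a ball of radius $2r$, the subgradient inequality gives $\|v\|\le 2K/r$ for all subgradients $v$ at points of the concentric ball of radius $r$.

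**(F2)** If $x$ minimizes $g$ on $A$, then $0\in\partial g(x)+N_A(x)$. Moreover, $\partial(g+h)(x)=\partial g(x)+\partial h(x)$ for every $x$. Each element of $\partial\max\{g,h\}(x)$ belongs to $\alpha\,\partial g(x)+(1-\alpha)\,\partial h(x)$ for some $\alpha\in[0,1]$, with $\alpha=0$ if $g(x)<h(x)$. See [13, Sects. 2.8 and 2.9].

**(F3)** Suppose that $h$ is strongly convex, that is, for some $\mu>0$ and all $x,y\in X$, $t\in(0,1)$,

$$h(y+t(x-y))-h(y)\le t\big(h(x)-h(y)\big)-\tfrac\mu2t(1-t)\|x-y\|^2.$$

Then $h(x)-h(y)-\langle v,x-y\rangle\ge\frac\mu2\|x-y\|^2$ for $v\in\partial h(y)$. To see this, bound the left-hand side of the display below by $t\langle v,x-y\rangle$, divide by $t$, and let $t\to0$.

## 3. The penalty DCA with multidimensional parameter

Put $\psi_i=\max\{f_i,0\}$ for $i\in\mathcal I$, $\psi_j=|f_j|$ for $j\in\mathcal E$, and $\psi=(\psi_1,\dots,\psi_m)$. The penalty function with parameter $\tau\in\mathbb R^m_{++}=(0,\infty)^m$ is

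$$\Psi_\tau(x)=f_0(x)+\langle\tau,\psi(x)\rangle.$$

Its convex model at $y$, built from $V\in\mathcal V(y)$, is

$$\begin{aligned}M_\tau(x,y,V)={}&g_0(x)-\langle v_0,x-y\rangle+\sum_{i\in\mathcal I}\tau^{(i)}\max\big\{g_i(x)-h_i(y)-\langle v_i,x-y\rangle,\,0\big\}\\&+\sum_{j\in\mathcal E}\tau^{(j)}\max\big\{g_j(x)-h_j(y)-\langle v_j,x-y\rangle,\ h_j(x)-g_j(y)-\langle w_j,x-y\rangle\big\}.\end{aligned}\tag{3.1}$$

By the subgradient inequality, the maximum with index $k$ is at least $\psi_k(x)$, and it equals $\psi_k(y)$ when $x=y$. Hence

$$M_\tau(x,y,V)\ge\Psi_\tau(x)+h_0(x)-\langle v_0,x-y\rangle,\qquad\text{with equality if }x=y.\tag{3.2}$$

The method of [4] can be stated as follows.

> **Algorithmic Pattern 1.**
>
> **Initialization.** Fix $x_0\in A$, $\tau_0\in\mathbb R^m_{++}$, a threshold $\tau_{\max}>0$, and tolerances $\varepsilon_n>0$. Repeat the next two steps for $n=0,1,\dots$
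>
> **Main Step.** Select $V_n=(v_{n0},\dots,v_{nm},w_{n(\ell+1)},\dots,w_{nm})\in\mathcal V(x_n)$ and write $M_n=M_{\tau_n}(\cdot,x_n,V_n)$. Find $x_{n+1}\in A$ with
> $$M_n(x_{n+1})\le M_n(x_n),\qquad M_n(x_{n+1})\le\inf_A M_n+\varepsilon_n.\tag{3.3}$$
>
> **Penalty Update.** Select $\gamma_n>0$ and, for $1\le k\le m$, put
> $$\tau^{(k)}_{n+1}=\begin{cases}\tau_n^{(k)}+\gamma_n\psi_k(x_{n+1}),&\text{if }\tau_n^{(k)}<\tau_{\max},\\ \tau_{\max},&\text{otherwise.}\end{cases}$$

We omit the stopping criterion, since the theorem concerns infinite sequences of iterates.

## 4. Convergence analysis

Limit points of the method need not be feasible, so a second notion of criticality is required.

**Definition 4.1.** A point $x_*\in A$ is a *generalised critical point* for $\tau\in\mathbb R^m_{++}$ if it minimizes $M_\tau(\cdot,x_*,V)$ on $A$ for some $V\in\mathcal V(x_*)$.

The next theorem contains [4, Thm. 4.5]. There, statements 2 and 3 assert only convergence to zero, and $X$ is assumed to be a Hilbert space in statement 3 and separable in statements 4 and 5.

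**Theorem 4.2.** *Let $\{x_n\}$ and $\{\tau_n\}$ be generated by Algorithmic Pattern 1. Assume that $\{\psi(x_n)\}$ is bounded, $\Psi_{\tau_p}$ is bounded below on $A$ for some index $p$, and $\varepsilon_n\to0$. Then:*

1. *$\{\tau_n\}$ is bounded and has a limit $\tau_*\in\mathbb R^m_{++}$;*
2. *the numbers $\Delta_n=\Psi_{\tau_n}(x_n)-\Psi_{\tau_n}(x_{n+1})$ are nonnegative and $\sum_n\Delta_n<\infty$; in particular, $\Delta_n\to0$;*
3. *if $h_0$ is strongly convex, then $\sum_n\|x_{n+1}-x_n\|^2<\infty$; in particular, $\|x_{n+1}-x_n\|\to0$;*
4. *every limit point of $\{x_n\}$ is a generalised critical point for $\tau_*$;*
5. *every feasible limit point of $\{x_n\}$ is critical for $(\mathcal P)$.*

*Proof.* **1.** A coordinate of $\tau_n$ does not decrease while it is below $\tau_{\max}$. If it ever reaches or passes $\tau_{\max}$, it equals $\tau_{\max}$ from the next iteration on. Hence there is $N$ such that $0<\tau_n\le\tau_{n+1}\le\tau_{\max}\mathbf 1$ for $n\ge N$, which proves the claim.

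**2.** Applying (3.2) with $y=x_n$ at $x=x_n$ and at $x=x_{n+1}$, we get

$$\Delta_n\ge\big[M_n(x_n)-M_n(x_{n+1})\big]+\big[h_0(x_{n+1})-h_0(x_n)-\langle v_{n0},x_{n+1}-x_n\rangle\big].\tag{4.1}$$

The first bracket is nonnegative by (3.3), and the second by the subgradient inequality. Thus $\Delta_n\ge0$.

Choose $c\in\mathbb R^m$ with $\psi(x_n)\le c$ for all $n$, and put

$$E_n=f_0(x_n)+\langle\tau_n,\psi(x_n)-c\rangle.$$

For $n\ge N$ we have $\tau_{n+1}\ge\tau_n$ and $\psi(x_{n+1})-c\le0$, so

$$E_{n+1}\le f_0(x_{n+1})+\langle\tau_n,\psi(x_{n+1})-c\rangle=E_n-\Delta_n.\tag{4.2}$$

The difference $E_n-\Psi_{\tau_p}(x_n)=\langle\tau_n-\tau_p,\psi(x_n)\rangle-\langle\tau_n,c\rangle$ is bounded, so $\{E_n\}$ is bounded below. Summing (4.2) gives $\sum_{n\ge N}\Delta_n\le E_N-\inf_nE_n<\infty$.

**3.** By (4.1) and (F3), $\frac\mu2\|x_{n+1}-x_n\|^2\le\Delta_n$.

**4.** From (4.1) and (3.3) we obtain

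$$g_0(x_n)+\langle\tau_n,\psi(x_n)\rangle=M_n(x_n)\le M_n(x)+\varepsilon_n+\Delta_n\qquad\forall x\in A.\tag{4.3}$$

Let a subsequence of $\{x_n\}$ converge to $x_*$; then $x_*\in A$. By (F1), $V_n$ is bounded along this subsequence. By the Banach–Alaoglu theorem, it converges weak\* to some $V=(v_0,\dots,v_m,w_{\ell+1},\dots,w_m)$ along a subnet. Along this subnet, for every $x\in X$,

$$\langle v_{nk},x-x_n\rangle=\langle v_{nk},x-x_*\rangle+O(\|x_n-x_*\|)\to\langle v_k,x-x_*\rangle,$$

and likewise for $w_{nj}$. All $g_k$ and $h_k$ are continuous, so we may pass to the limit in the subgradient inequalities and in (4.3). The former give $V\in\mathcal V(x_*)$. Since $\tau_n\to\tau_*$ and $\varepsilon_n+\Delta_n\to0$, the latter gives

$$M_{\tau_*}(x_*,x_*,V)=g_0(x_*)+\langle\tau_*,\psi(x_*)\rangle\le M_{\tau_*}(x,x_*,V)\qquad\forall x\in A.$$

**5.** Let $x_*$ also be feasible. Applying (F2) to the function $M_{\tau_*}(\cdot,x_*,V)$ at its minimizer $x_*$, we obtain one weight $\alpha_k\in[0,1]$ for each maximum in (3.1) such that (2.1) holds with

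$$\lambda_i=\tau_*^{(i)}\alpha_i,\qquad\underline\mu_j=\tau_*^{(j)}\alpha_j,\qquad\overline\mu_j=\tau_*^{(j)}(1-\alpha_j).$$

For $i\in\mathcal I$, the two functions under the maximum take the values $f_i(x_*)\le0$ and $0$ at $x_*$. Hence $\alpha_i=0$ whenever $f_i(x_*)\ne0$, and so $\lambda_if_i(x_*)=0$. $\square$

*Remark 4.3.* The proof in [4] treats the coordinates of $\tau_n$ as nondecreasing and bounded by $\tau_{\max}$ from the start. A coordinate can in fact overshoot $\tau_{\max}$ once and then fall back (see Section 5). The index $N$ takes care of this, and the proof above allows $\tau_p$ to be such an overshooting value.

We close this section with a complement, which the proof above does not use. If $\tau_p$ does not overshoot, the bound on $\psi(x_n)$ is unnecessary. In place of the shift we adapt a familiar device for scalar penalty methods, namely dividing the merit function by the penalty parameter.

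**Proposition 4.4.** *Let $\{x_n\}$ and $\{\tau_n\}$ be generated by Algorithmic Pattern 1 with $\varepsilon_n\to0$. If $\Psi_{\tau_p}$ is bounded below on $A$ for some $p$ with $\tau_p\le\tau_{\max}\mathbf 1$, then statements 1–5 of Theorem 4.2 hold.*

*Proof.* The boundedness of $\{\psi(x_n)\}$ was used only to show that $\sum_n\Delta_n<\infty$. Let $b=\inf_A\Psi_{\tau_p}$, $s_n=\tau_n-\tau_p$, and $J=\{k:\tau_*^{(k)}>\tau_p^{(k)}\}$. The update rule gives $s_n\ge0$ for $n\ge p$. For all large $n$ we therefore have $0<s_n^{(k)}\le s_{n+1}^{(k)}$ if $k\in J$, and $s_n^{(k)}=0$ if $k\notin J$.

For such $n$, put $P_n=\prod_{k\in J}s_n^{(k)}$, where an empty product equals $1$. Then $P_n\le P_{n+1}$ and $s_{n+1}/P_{n+1}\le s_n/P_n$. Hence, for each $x\in A$, the quantity

$$\frac{\Psi_{\tau_n}(x)-b}{P_n}=\frac{\Psi_{\tau_p}(x)-b}{P_n}+\Big\langle\frac{s_n}{P_n},\psi(x)\Big\rangle$$

is nonnegative and nonincreasing in $n$. It follows that $F_n=(\Psi_{\tau_n}(x_n)-b)/P_n$ satisfies $0\le F_{n+1}\le F_n-\Delta_n/P_n$. Since $\{P_n\}$ is bounded, summation gives $\sum_n\Delta_n<\infty$. $\square$

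## 5. An illustrative example

The following example exhibits an overshoot. It also shows that neither the boundedness assumption in Theorem 4.2 nor the condition $\tau_p\le\tau_{\max}\mathbf 1$ in Proposition 4.4 can simply be deleted.

**Example 5.1.** Let $X=A=\mathbb R$, and minimize $-3x$ subject to $x\le0$, with

$$g_0(x)=x^2,\qquad h_0(x)=x^2+3x,\qquad g_1(x)=x,\qquad h_1(x)=0.$$

Take $x_0=0$, $\tau_0=1$, $\tau_{\max}=2$, and $\gamma_n\equiv2$, and solve the subproblems exactly. Up to a constant,

$$M_n(x)=(x-x_n)^2-3x+\tau_n\max\{x,0\}.$$

Its minimizer is $x_n+(3-\tau_n)/2$ whenever this number is positive. Therefore

$$(x_1,\tau_1)=(1,3),\qquad(x_n,\tau_n)=(n/2,\,2)\quad\text{for }n\ge2.$$

The function $\Psi_{\tau_1}(x)=3\max\{-x,0\}$ is bounded below, and $h_0$ is strongly convex. However, $\tau_1>\tau_{\max}$ and $\psi(x_n)\to\infty$. Statements 2 and 3 both fail, since $\Delta_n=x_{n+1}-x_n=1/2$ for all $n\ge2$.
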